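\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CWM}{\texttt{CWM}}
\newcommand{\one}{\mathbf{1}}

\title{How Far Does Fragility Spread?\\ Uncoupled Learning with Deviants in a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

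\begin{abstract}
Players who see only their own actions and utilities can learn to maximize welfare, but Shah and Marden showed that one deviant can break this guarantee. We ask how much long-run average welfare must be lost, given the network that records who affects whose utility. Utilities lie in $[0,1)$ and are observed exactly, and players have a common clock and unlimited memory. We construct one completely uncoupled algorithm that maximizes welfare in every interdependent game when all players follow it. If influence is reciprocal and deviants observe only the actions that affect their own utilities, its loss is at most the number of players within distance two of a deviant. This holds for any number of colluding deviants. On every connected reciprocal network and for every set of deviants, no completely uncoupled algorithm has a smaller worst-case loss. On strongly connected directed networks, our algorithm is optimal within a factor of two among algorithms that maximize welfare in all interdependent games. The limit on observation is essential: against any such algorithm, one deviant who sees all actions can destroy almost all welfare in some game on the network.
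\end{abstract}

\section{Introduction}

In a large engineered system, a subsystem usually interacts with only a few others. A radio interferes with nearby radios, and a sensor shares its field of view with nearby sensors. The system-wide optimum can nevertheless depend on long chains of these interactions, so an algorithm that finds it must let information travel far. This creates a risk that the effects of a fault will travel equally far.

Learning in games provides algorithms for such systems that need no model of the interactions. Under a \emph{completely uncoupled} algorithm, each player responds only to its own past actions and utilities \cite{babichenko,pradelski}. Marden, Young, and Pao \cite{myp} gave one, called the WM algorithm below, that maximizes the sum of utilities in every interdependent game.

That guarantee assumes that everyone complies. For log-linear learning, one stubborn, confused, or strategic player can change the long-run outcome, in a way that depends on the network \cite{akbar}. Shah and Marden \cite{shah} showed that one player who acts at random makes everyone else act at random under the WM algorithm. They also proved that every completely uncoupled algorithm fails against one deviant in some game, and they suggested that robustness may need communication or coordination. Their impossibility proofs use two or three players. They leave open whether a deviant among $N$ players must cost a constant amount of welfare or an amount proportional to $N$.

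Related questions have been studied with explicit messages. Byzantine-resilient optimization typically treats convex costs under connectivity or redundancy conditions \cite{su,sundaram}. The closest method to ours is the total-variation penalty analyzed in \cite{peng}, which limits the influence of each faulty link. That analysis assumes strongly convex costs and a connected honest network, and its error bound grows with a penalty that must exceed a network-dependent threshold. Nesterenko and Arora \cite{nesterenko} confine Byzantine faults to a fixed radius for locally specified tasks, whereas welfare maximization is global. Christiano \cite{christiano} guarantees the collective payoff of honest users in reputation systems.

This work determines the unavoidable loss network by network, for utilities in $[0,1)$ and long-run average welfare. We first show that deviants who merely act at random can cost almost one unit of welfare for each player whose feedback paths they cut. We then construct an algorithm that maximizes welfare in every interdependent game and contains arbitrary deviants, without knowing the network, the number of players, or who deviates. Suppose that the network is connected and reciprocal and that deviants see only the actions that affect them. Then the two bounds coincide: \emph{the optimal worst-case loss is the number of players within distance two of a deviant}. On a two-way ring of any size $N\ge5$, one deviant therefore costs $5$, while under the WM algorithm it can cost almost $N$.

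Finally, we let the deviants observe more. For every strongly connected network and every set of observed players, we find the optimal loss within a factor of two, among algorithms that maximize welfare in all interdependent games. If a deviant observes everyone, this loss is $N$. Containment thus depends on the deviants' limited information, and it needs no separate communication channel.

Our algorithm uses a common clock, exact utility observations, growing memory, and very long epochs. It establishes what is possible and is not proposed as a practical method. It borrows signaling through utilities \cite{babichenko}, regret matching \cite{hart}, correlated sampling \cite{kleinberg,moulton,angel}, and one-time secrets in the style of \cite{lamport}. The new ingredient is a bidding rule under which a player's lost or corrupted bids are covered by the utility that this player actually receives.

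\section{Model}

This section describes the games, the information available to the players, and the algorithm.

\subsection{Games}

A finite game $G$ has players $\cN=\{1,\dots,N\}$ with $N\ge2$, action profiles $\cA=\prod_i\cA_i$, and utilities $U_i:\cA\to[0,1)$. For $\mathcal I\subseteq\cN$, let $W_{\mathcal I}=\sum_{i\in\mathcal I}U_i$. The \emph{welfare} is $W=W_{\cN}$. We write $[n]=\{1,\dots,n\}$.

The \emph{network} $D$ of $G$ has an arc $k\to i$, where $k\ne i$, if $U_i(a)\neq U_i(a')$ for some profiles $a,a'$ that differ only in the action of $k$. The \emph{scope} of $i$ is
\[
\Gamma_i=\{i\}\cup\{k:k\to i\},
\]
so $U_i$ depends only on the actions in $\Gamma_i$. The network is \emph{reciprocal} if $k\to i$ implies $i\to k$.

\begin{definition}[\cite{myp}]
A game is \emph{interdependent} if, at every profile, every nonempty proper subset of players can change the utility of some outside player by changing its own actions.
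\end{definition}

A network is strongly connected exactly when an arc leaves every nonempty proper subset. This gives two facts.
\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} The network of an interdependent game is strongly connected.
\item\label{I2} A game is interdependent if its network is strongly connected and, for every arc $k\to i$ and at every profile, $k$ alone can change $U_i$.
\end{enumerate}

\subsection{Learning Algorithms}

The game is repeated with simultaneous moves at times $t=1,2,\dots$. A \emph{completely uncoupled} algorithm chooses $a_i(t)\in\cA_i$ from private randomness and the history $(a_i(t'),U_i(a(t')))_{t'<t}$. Averaging over the private randomness, conditional on this history, gives an equivalent rule of the form used in \cite{shah}. Define
\[
\overline W_{\mathcal I}=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T W_{\mathcal I}(a(t)),\qquad \overline W=\overline W_{\cN}.
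\]
A completely uncoupled algorithm is \emph{efficient} if $\overline W=\max W$ almost surely whenever all players follow it in a finite interdependent game, with any number of players. Equivalently, welfare-maximizing profiles are almost surely played with limiting frequency one.

Let $\cJ\subsetneq\cN$ be the set of \emph{deviants}. The other players are \emph{followers}. Fix a set of \emph{observed} players
\[
\cO\supseteq\cO_0\triangleq\bigcup_{j\in\cJ}\Gamma_j .
\]
An \emph{$\cO$-attack} is any rule that chooses $a_{\cJ}(t)$ from the past actions of the players in $\cO$ and from randomness independent of the followers' randomness. It may depend on the game and on the followers' algorithm. Deviants who use completely uncoupled algorithms, including all those in \cite{shah}, carry out an $\cO_0$-attack. The same is true if they pool their observations. A deviant is \emph{confused} if it draws an independent uniform action at every timestep \cite{akbar,shah}.

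Given a strongly connected $D$ and sets $\cJ,\cO$, the \emph{worst-case loss} of the followers' algorithm $F$ is
\[
L(F)=\sup\Big(\max_a W(a)-\mathbb E\big[\,\overline W\,\big]\Big),
\]
where the supremum is over interdependent games with network $D$ and over $\cO$-attacks.

\subsection{Contained Welfare-Maximizing Learning}\label{sec:alg}

Our algorithm, $\CWM$, runs in self-contained epochs. An epoch has a parameter $n\ge2$ and uses the finite sets of \emph{weights} and \emph{bids}
\[
\cX=\big(\tfrac1n\mathbb Z\cap[0,n^3]\big)^n,\qquad
\cB=\big(\tfrac1n\mathbb Z\cap[-2,1]\big)^n .
\]
Weights are encoded by distinct nonzero bit strings of a common length. Let $\ell$ be the least integer with $2^\ell\ge n^{n+5}|\cB|$. The epoch also uses a fixed list of maps $\phi_1,\dots,\phi_p:\cX\to[n]$, supplied by Lemma~\ref{lem:bids} in the appendix. Informally, $\phi_h(x)$ samples an index in proportion to $x$, and similar weights tend to give the same index.

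\smallskip
\noindent\textbf{Initialization:} For $n$ timesteps, follower $i$ plays independent uniform actions $a_i^1,\dots,a_i^n$ and records its utilities $u_i(1),\dots,u_i(n)$. Each index $\theta\in[n]$ now names a joint \emph{plan}. The follower also draws a uniform \emph{slot} $\sigma_i\in[n]$ and sets its \emph{score} $R_i\in\mathbb R^n$ to zero.

\smallskip
\noindent\textbf{Broadcasts:} In this subroutine, every follower holds a bit string of the same known length. There is one \emph{block} for each slot $s$ and each bit position, and a block consists of $M$ pairs of timesteps. In the first timestep of a pair, every follower plays a fresh uniform action. In the second, it draws a fresh uniform action again if $s$ is its slot and its bit at this position is $1$. Otherwise it repeats its action. A follower \emph{reads} $1$ in a block if its two utilities differ in at least one pair, and reads $0$ otherwise. In its own slot, it is instead defined to read its own string.

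\smallskip
\noindent\textbf{Rounds:} After initialization there are $n^2$ rounds. In each, follower $i$ sets $x_i=R_i^+$, the coordinatewise positive part of its score, and takes five steps.
\begin{enumerate}
\item \emph{Play.} For $h=1,\dots,p$, play $a_i^{\phi_h(x_i)}$. Let $\bar u_i$ be the average utility received, and let $\tau_i=\bar u_i+1/n$.

\item \emph{Bid.} Broadcast $x_i$. Let $Q_i$ be the set of slots $s$ in which the string read encodes a weight $\tilde x_s$. Seek probability vectors $\alpha(\theta),\beta(\theta)$ on $Q_i$, for $\theta\in[n]$, such that the vectors
\begin{equation}\label{eq:bid}
v_s(\theta)=\alpha_s(\theta)\,u_i(\theta)-\beta_s(\theta)\,\tau_i
\end{equation}
satisfy $\langle v_s,\tilde x_s\rangle\le0$ for all $s\in Q_i$. If there is a solution, take the lexicographically first, and let the \emph{bid on slot $s$} be $v_s$ rounded down to $\cB$. If there is none, make no bids.

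\item \emph{Sign.} Draw a fresh table of independent uniform \emph{passwords} $\pi_i(s,v)\in\{0,1\}^\ell$, indexed by $(s,v)\in[n]\times\cB$, and broadcast it. Then form a list of $n$ strings. If $i$ bids $v$ on slot $s$, string $s$ is entry $(\sigma_i,v)$ of the table read in slot $s$. Otherwise it is the zero string.

\item \emph{Relay.} Repeat $n$ times: broadcast the list, and replace it by the concatenation of the $n$ lists read. The final list has $n^{n+1}$ strings.

\item \emph{Update.} For each slot $s$, \emph{accept} the first $v\in\cB$, if any, such that $\pi_i(s,v)$ is in the final list and $\langle v,x_i\rangle\le0$. Add all accepted vectors to $R_i$.
\end{enumerate}
Each coordinate of a score rises by at most $n$ per round, so $x_i$ always belongs to $\cX$.

\smallskip
\noindent\textbf{Timing:} The number $B\ge n$ of blocks in an epoch does not depend on $M$ or $p$. Take $M=B$ and $p\ge n(n+2B^2)$. Play steps then occupy at least a fraction $1-1/n$ of the epoch. If $\Lambda(n)$ denotes the resulting epoch length, epoch $e=1,2,\dots$ uses the largest $n\in\{2,\dots,e+1\}$ with $\Lambda(n)\le\Lambda(2)e^{1/4}$. This parameter tends to infinity with $e$. The timetable does not depend on the game, so $\CWM$ is completely uncoupled.

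\section{Results}

The loss is governed by a few sets of players that can be read from the network. Let
\[
\cH=\{i:\Gamma_i\cap\cJ\neq\emptyset\}
\]
consist of the deviants and the players they affect directly. Write $D-\cH$ for the network with these players deleted.

\begin{definition}
Player $i$ is \emph{stranded} if $\Gamma_i$ is not contained in a single strongly connected component of $D-\cH$, and \emph{captured} if $\Gamma_i\cap\cO\ne\emptyset$. Denote these sets of players by $\cS$ and $\cC$. The players in $\cV=\cS\cup\cC$ are \emph{vulnerable}, and those in $\cP=\cN\setminus\cV$ are \emph{protected}.
\end{definition}

Note that $\cJ\subseteq\cH\subseteq\cS\cap\cC$.

\subsection{Confused Deviants}

A confused deviant can turn the utility of each player it affects into pure noise. Such a player cannot pass information on, and this can leave others unable to report what they need.

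\begin{proposition}\label{prop:confused}
Let $D$ be strongly connected, let $\cJ\ne\emptyset$, and let $\delta>0$. Give each follower any completely uncoupled algorithm, possibly depending on $D$, $\cJ$, and its identity. There is an interdependent game with network $D$ in which $\max W\ge|\cS|-\delta$, but $\mathbb E[\overline W]\le\delta$ when the deviants are confused.
\end{proposition}

Proposition~\ref{prop:confused} is proved in Appendix~\ref{app:confused}. It is a quantitative form of the broken-feedback argument in \cite[Theorem~3]{shah}. The loss of the players in $\cS\setminus\cH$ is purely informational, since their utilities do not depend on any deviant's action.

\begin{example}[One-Way Ring]
Let the arcs be $i\to i+1$ modulo $N$, with one deviant. Each scope has two players, while each strongly connected component of $D-\cH$ has one. Everyone is stranded, so every completely uncoupled algorithm has worst-case loss $N$.
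\end{example}

\subsection{Arbitrary Deviants}

Our main result shows that the followers can collectively secure the optimal welfare of the protected players, although they do not know who is protected.

\begin{theorem}\label{thm:upper}
Let $G$ be any finite game with utilities in $[0,1)$, let $\cJ\subsetneq\cN$, and let $\cO\supseteq\cO_0$. If the followers use $\CWM$, then under every $\cO$-attack, almost surely,
\[
\overline W_{\cN\setminus\cJ}\ \ge\ \max_{a}W_{\cP}(a)\ \ge\ \max_a W(a)-|\cV| .
\]
In particular, $\CWM$ is efficient.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its idea is visible in \eqref{eq:bid}. For each plan $\theta$, a player's bids sum to $u_i(\theta)-\tau_i$, which is essentially its regret for that plan. Any \emph{subset} of its bids sums to at least $-\tau_i$, even if everything the player read was false. Regret matching keeps the total of the accepted bids from growing linearly in the positive direction. Hence the utilities that the followers receive must cover the utilities that the protected players would have under the best plan. The passwords let bids travel through untrusted players, who can discard bids addressed to an unobserved player but are unlikely to forge any.

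\begin{example}[Two-Way Ring]
Let $N\ge5$ players form a two-way ring, with $\cA_i=\mathbb Z_q$, $q\ge2$, $0<\eta<1/3$, and
\[
U_i=(1-2\eta)\one[a_i=0]+\eta\one[a_{i-1}+a_i+a_{i+1}=0].
\]
The game is interdependent by \ref{I2}, and $\max W=(1-\eta)N$. With one confused deviant, \cite[Proposition~2(a)]{shah} says that all followers of the WM algorithm are discontent, and so play uniformly, in every stochastically stable state. The limiting expected welfare is at most $N(1/q+\eta)$. Under $\CWM$, no $\cO_0$-attack by one deviant costs more than $5$, in this or any other game on the ring.
\end{example}

\begin{example}[One-Way Torus]
Containment does not require reciprocity or short cycles. On $\mathbb Z_m^2$ with $m\ge5$, take the arcs $(x,y)\to(x+1,y)$ and $(x,y)\to(x,y+1)$. Let the origin deviate, and let $\cO=\cO_0$. Then $\cH\subseteq\{0,1\}^2$. The rows and columns that avoid this square join all players outside it into one strongly connected component. The scope of a vulnerable player must therefore meet $\{0,1\}^2\cup\{(-1,0),(0,-1)\}$. There are $12$ such players, so $L(\CWM)\le12$ for every $m$.
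\end{example}

\subsection{Eavesdropping Deviants}

Theorem~\ref{thm:upper} also excludes captured players. For efficient algorithms, observation alone can indeed cost their utility. The reason is a Sybil attack \cite{douceur}: a deviant can impersonate a crowd of players who care about the actions it sees.

\begin{proposition}\label{prop:sybil}
Let $D$ be strongly connected, let $\cJ\neq\emptyset$, $\cO\supseteq\cO_0$, and $\delta>0$, and let the followers use an efficient algorithm. There are an interdependent game with network $D$ and two actions per player, and an $\cO$-attack, such that $\max W\ge|\cC|-\delta$ but $\overline W\le\delta$ almost surely. If $\cO=\cO_0$, each deviant can carry out its part with a completely uncoupled algorithm.
\end{proposition}

Proposition~\ref{prop:sybil} is proved in Appendix~\ref{app:sybil}, using efficiency in games with more than $N$ players. With $\cO=\cN$, it shows that every efficient algorithm has worst-case loss $N$, even on a two-way ring with one deviant. Together, the three bounds give the following characterization.

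\begin{theorem}\label{thm:minimax}
Let $D$ be strongly connected, let $\emptyset\neq\cJ\subsetneq\cN$, and let $\cO\supseteq\cO_0$.
\begin{enumerate}[label=(\alph*)]
\item We have $L(\CWM)\le|\cV|$, and every efficient $F$ has $L(F)\ge\max\{|\cS|,|\cC|\}\ge|\cV|/2$.
\item If $\cO\subseteq\cH$, then $L(\CWM)=|\cS|$, and no completely uncoupled algorithm, efficient or not, has a smaller worst-case loss.
\item If $D$ is reciprocal and $\cO=\cO_0$, then (b) applies, and $|\cS|$ is the number of players within distance two of $\cJ$, including $\cJ$ itself. For maximum degree $d$, this is at most $(d^2+1)|\cJ|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:upper} and from Propositions~\ref{prop:confused} and~\ref{prop:sybil} as $\delta\to0$. If $\cO\subseteq\cH$, a scope that meets $\cO$ is not contained in $D-\cH$. Thus $\cV=\cS$, and Theorem~\ref{thm:upper} and Proposition~\ref{prop:confused} give (b).

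In a reciprocal network, both $\cO_0$ and $\cH$ equal the set of players within distance one of $\cJ$. A scope that avoids $\cH$ is joined by two-way arcs to its center, so it lies in one strongly connected component of $D-\cH$. A player is therefore stranded exactly when its scope meets $\cH$, that is, when it is within distance two of $\cJ$. Each deviant accounts for at most $1+d+d(d-1)$ such players.
\end{proof}

\section{Conclusion}

The fragility identified in \cite{shah} has a precise extent. On a one-way ring, it can be strengthened to an almost total loss of welfare under every completely uncoupled algorithm. On a connected reciprocal network whose deviants see only what affects them, the optimal worst-case loss is one unit for each player within two steps of a deviant. One algorithm attains this on all such networks and remains efficient when nobody deviates.

Two questions remain open. When neither $\cS$ nor $\cC$ contains the other, we determine the optimal loss only within a factor of two. We also do not know whether similar containment is possible with bounded memory and no common clock.

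\appendices

\section{Correlated Sampling and Feasible Bids}

The next lemma supplies the maps used in the play step. The sampler in its proof and the bound on the agreement probability are known \cite{moulton}, \cite[Section~2]{angel}. We apply that bound to every rescaling of the weights at once, which by duality produces the bids.

\begin{lemma}\label{lem:bids}
For each $n\ge2$, there are arbitrarily long lists of maps $\phi_1,\dots,\phi_p:\cX\to[n]$ with the following property. Let $m\ge1$, $x_1,\dots,x_m\in\cX$, $u\in[0,1]^n$, and
\[
\tau\ge\frac1n+\frac1p\sum_{h=1}^p u(\phi_h(x_1))\,\one[\phi_h(x_1)=\dots=\phi_h(x_m)].
\]
Then there are probability vectors $\alpha(\theta),\beta(\theta)$ on $[m]$, for $\theta\in[n]$, such that the vectors $v_k(\theta)=\alpha_k(\theta)u(\theta)-\beta_k(\theta)\tau$ satisfy $\langle v_k,x_k\rangle\le0$ for all $k$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent exponential variables of rate one. Let $\phi(x)$ be the smallest $\theta$ that maximizes $x(\theta)/\xi_\theta$. The random map $\phi$ takes values in the finite set $[n]^{\cX}$. Choose a list whose empirical distribution is within $1/n$ of the law of $\phi$ in total variation. Repeating the list makes it as long as desired. If $E_\theta$ is the event that $\phi(x_k)=\theta$ for all $k$, the hypothesis gives
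\begin{equation}\label{eq:tau}
\tau\ge\sum_\theta u(\theta)\Pr(E_\theta).
\end{equation}

Fix a probability vector $\lambda$ on $[m]$, and put
\[
y(\theta)=\min_k\lambda_kx_k(\theta),\qquad z(\theta)=\max_k\lambda_kx_k(\theta).
\]
Suppose $y(\theta)>0$. Then every $\lambda_k$ is positive, so $E_\theta$ occurs whenever $y(\theta)/\xi_\theta>z(\theta')/\xi_{\theta'}$ for all $\theta'\ne\theta$. This has probability $y(\theta)/(y(\theta)+\sum_{\theta'\ne\theta}z(\theta'))$. Hence
\[
\Pr(E_\theta)\sum_{\theta'}z(\theta')\ge y(\theta),
\]
which also holds when $y(\theta)=0$. By \eqref{eq:tau},
\[
\min_{\alpha,\beta}\sum_k\lambda_k\langle v_k,x_k\rangle
=\sum_\theta u(\theta)y(\theta)-\tau\sum_\theta z(\theta)\le0 .
\]
The expression being minimized is bilinear in $\lambda$ and $(\alpha,\beta)$, which range over compact convex sets. By the minimax theorem, one choice of $(\alpha,\beta)$ makes it nonpositive for every $\lambda$. Taking $\lambda$ to be each unit vector finishes the proof.
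\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Fix a maximizer $a^*$ of $W_{\cP}$. Every player outside $\cO$ is a follower, and so is every player in the scope of a player outside $\cH$. Call an epoch \emph{good} if $n\ge N$ and the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} The followers' slots are distinct.
\item\label{G2} Some plan $\theta^*$ has $a_i^{\theta^*}=a_i^*$ for all followers $i$.
\item\label{G3} In every broadcast, each $i\notin\cH$ reads the string of $k$ in slot $\sigma_k$ for all $k\in\Gamma_i$, and reads zeros in all other slots.
\item\label{G4} In every round, if $k\notin\cO$ and $\pi_k(s,v)$ is in the final list of $k$, then some follower whose slot is $s$ bid $v$ on slot $\sigma_k$ in that round.
\end{enumerate}

\begin{lemma}\label{lem:good}
For a fixed game, there are numbers $\varepsilon_n\to0$ such that, under any $\cO$-attack and conditional on any past, an epoch with parameter $n$ is good with probability at least $1-\varepsilon_n$.
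\end{lemma}

\begin{proof}
Conditions \ref{G1} and \ref{G2} fail with probability at most $N^2/n$ and $(1-1/|\cA|)^n$, respectively.

Assume \ref{G1}, and consider $i\notin\cH$ and a block outside its own slot. If no member of $\Gamma_i$ sends a $1$ in this block, they all repeat their actions, and $i$ reads $0$. Suppose that $k\in\Gamma_i$ sends a $1$. Since $k\to i$, some change of $k$'s action at some profile changes $U_i$. Each pair of timesteps independently realizes this change on $\Gamma_i$ with probability at least $|\cA|^{-2}$. Thus, given \ref{G1}, condition \ref{G3} fails with probability at most $NB(1-|\cA|^{-2})^B$. This tends to zero because $B\ge n$.

For \ref{G4}, fix a round, a player $k\notin\cO$, and an index $(s,v)$. Draw all randomness in advance, including the deviants' randomness and two potential actions for each follower in each pair of timesteps. Condition on all of it except this round's password $\pi=\pi_k(s,v)$. The bids of the round are now fixed, since they are chosen before $\pi$ is used. Suppose that no follower with slot $s$ bids $v$ on $\sigma_k$. We claim that the final list of $k$ does not depend on $\pi$.

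During the signing broadcast, the actions of every other follower are determined by its own table, slot, and draws. The deviants respond only to actions in $\cO$, and $k\notin\cO$. By induction on time, changing $\pi$ therefore changes only the actions of $k$ in the $\ell$ blocks that carry $\pi$. The only readings that can change, even for followers in $\cH$, are those of entry $(s,v)$ in slot $\sigma_k$. By assumption, no follower copies this entry into its list. The relay step thus starts with the same lists and the same history of actions in $\cO$, and it proceeds identically. This proves the claim.

Since $\pi$ is uniform, it belongs to that list with probability at most $n^{n+1}2^{-\ell}$. A union bound over rounds, players, and indices shows that \ref{G4} fails with probability at most
\[
n^2\cdot N\cdot n|\cB|\cdot n^{n+1}2^{-\ell}\le N/n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:epoch}
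In a good epoch, the average of $W_{\cN\setminus\cJ}$ over the play steps is at least
\[
W_{\cP}(a^*)-\frac{N(N+1)}{n}-\frac{2N^2}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the scores stay small.} This is the usual regret-matching estimate \cite{hart}. Fix $k\notin\cO$, and let $g$ be the sum of the vectors that $k$ accepts in one round. By \ref{G4} there are at most $N$ of them, so $\|g\|_2^2\le4N^2n$. The acceptance rule gives $\langle g,R_k^+\rangle\le0$. Therefore
\[
\|(R_k+g)^+\|_2^2\le\|R_k^++g\|_2^2\le\|R_k^+\|_2^2+4N^2n .
\]
After $n^2$ rounds, $R_k(\theta^*)\le2Nn^{3/2}$. The final scores thus satisfy
\begin{equation}\label{eq:score}
\frac1{n^2}\sum_{k\notin\cO}R_k(\theta^*)\le\frac{2N^2}{\sqrt n}.
\end{equation}

\emph{Step 2: the bids of any follower.} Fix a round. By \ref{G1} and \ref{G4}, each vector accepted by a player $k\notin\cO$ for a slot $s$ is the bid on $\sigma_k$ of the unique follower with slot $s$. Let $\zeta_i$ be the sum of the $\theta^*$-coordinates of those bids of follower $i$ that are accepted outside $\cO$. These are at most $N$ bids, on distinct slots. Rounding lowers each coordinate by at most $1/n$, and $u_i(\theta^*),\tau_i\ge0$. So \eqref{eq:bid} gives
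\begin{equation}\label{eq:any}
\zeta_i\ge-\tau_i-N/n .
\end{equation}
This holds whatever $i$ read, and also if $i$ made no bids.

\emph{Step 3: the bids of a protected player.} Let $i\in\cP$. Then $i\notin\cH$, so by \ref{G3} it reads exactly the weights $x_k$ with $k\in\Gamma_i$. At a play timestep in which all of $\Gamma_i$ select the same plan $\theta$, it receives $u_i(\theta)$. At any other timestep it receives at least zero. Hence $\tau_i$ satisfies the hypothesis of Lemma~\ref{lem:bids}, and $i$ bids on exactly the slots of the players in $\Gamma_i$.

Let $v$ be its bid on $\sigma_k$, where $k\in\Gamma_i$. Note that $k\notin\cO$. By \ref{G3}, the initial list of $i$ contains $\pi_k(\sigma_i,v)$. There is a path from $i$ to $k$ in $D-\cH$ with fewer than $N\le n$ arcs. Lists retain their contents, and by \ref{G3} each relay carries the password one arc further along this path. So it appears in the final list of $k$. By \ref{G1} and \ref{G4}, no $v'\neq v$ has $\pi_k(\sigma_i,v')$ in that list. Rounding down preserves $\langle v,x_k\rangle\le0$, because $x_k\ge0$. Thus $k$ accepts $v$.

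All bids of $i$ are therefore counted in $\zeta_i$. Since $u_i(\theta^*)=U_i(a^*)$ by \ref{G2}, summing \eqref{eq:bid} gives
\begin{equation}\label{eq:protected}
\zeta_i\ge U_i(a^*)-\tau_i-N/n .
\end{equation}

\emph{Step 4: summation.} By \eqref{eq:any} and \eqref{eq:protected}, each round changes $\sum_{k\notin\cO}R_k(\theta^*)$ by
\[
\sum_{i\notin\cJ}\zeta_i\ge W_{\cP}(a^*)-\sum_{i\notin\cJ}\bar u_i-\frac{N(N+1)}n .
\]
Average over the $n^2$ rounds and apply \eqref{eq:score}.
\end{proof}

To finish, let $t_e\le\Lambda(2)e^{1/4}$ be the length of epoch $e$, and let $I_e$ indicate that it is not good. The martingale differences $t_e(I_e-\mathbb E[I_e\mid\text{past}])$ are bounded in absolute value by $t_e$, and $\sum_e t_e^2/e^2<\infty$. By the martingale strong law, the sum of the first $e$ of them is $o(e)$ almost surely. Together with Lemma~\ref{lem:good}, this shows that epochs that are not good occupy a vanishing fraction of time. So do the timesteps outside play steps and the last, unfinished epoch. Utilities are nonnegative and $n\to\infty$, so Lemma~\ref{lem:epoch} gives $\overline W_{\cN\setminus\cJ}\ge W_{\cP}(a^*)$ almost surely.

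The second inequality of the theorem holds because $U_i<1$. For efficiency, take $\cJ=\cO=\emptyset$ in an interdependent game. By \ref{I1}, every player is protected. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:confused}}\label{app:confused}

Each $i\in\cS\setminus\cH$ has some $\kappa(i)\in\Gamma_i$ that cannot be reached from $i$ in $D-\cH$. Otherwise all of $\Gamma_i$ would lie in the strongly connected component of $i$. Since $i\notin\cH$, the player $\kappa(i)$ is a follower.

\smallskip
\noindent\textbf{The games.} Fix $q\ge2$ and $0<\eta<1/3$. An action of player $k$ has one coordinate $a_k^i\in\mathbb Z_q$ for each $i$ with $k\in\Gamma_i$. Choose \emph{targets} $c_i\in\mathbb Z_q$ for $i\in\cS\setminus\cH$. Let $Z_i(a)=\one[\sum_{k\in\Gamma_i}a_k^i=0]$ and $U_i=(1-2\eta)Y_i+\eta Z_i$, where
\[
Y_i(a)=\begin{cases}
Z_i(a)& i\in\cH,\\
\one[a^i_{\kappa(i)}=c_i]& i\in\cS\setminus\cH,\\
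0& i\notin\cS.
\end{cases}
\]
At any profile, any $k\in\Gamma_i$ can flip $Z_i$. This changes $U_i$, since $0<\eta<1-2\eta$. So the network is $D$, and the game is interdependent by \ref{I2}. Different utilities use disjoint sets of coordinates, so $\max W\ge(1-2\eta)|\cS|$.

\smallskip
\noindent\textbf{What the followers can learn.} Draw the targets independently and uniformly. For $i\in\cH$, the sum defining $Z_i$ contains a coordinate of a confused deviant that enters no other utility. Conditional on the targets, the followers' private randomness, and the past, these sums are independent and uniform. Let $\omega$ consist of the followers' private randomness and all utilities ever received by players in $\cH$. It follows that $\omega$ is independent of the targets.

We claim that the history of a follower $k$ is a function of $\omega$ and of those $c_i$ for which $D-\cH$ has a path from $i$ to $k$, possibly of length zero. If $k\in\cH$, its history is a function of $\omega$ alone. If $k\notin\cH$, its next utility is determined by its own target, if it has one, and by the actions in $\Gamma_k$. Every other member of $\Gamma_k$ is a follower that either belongs to $\cH$ or has an arc to $k$ in $D-\cH$. The claim follows by induction on time.

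Consequently, $a_{\kappa(i)}(t)$ is independent of $c_i$ for all $i\in\cS\setminus\cH$ and all $t$. Thus $\mathbb E[Y_i(a(t))]\le1/q$ for every player, and $\mathbb E[W(a(t))]\le N(1/q+\eta)$. By Fatou's lemma, the same bound holds for $\mathbb E[\overline W]$, and hence it holds for some fixed choice of targets. Taking $q$ large and $\eta$ small finishes the proof. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:sybil}}\label{app:sybil}

Let $\cA_i=\{0,1\}$ and $0<\eta<1/3$. For $i\in\cC$, choose $\kappa(i)\in\Gamma_i\cap\cO$ and put $Y_i(a)=a_{\kappa(i)}$. For other players, put $Y_i=0$. Define $G$ by
\[
U_i(a)=(1-2\eta)Y_i(a)+\eta\sum_{k\in\Gamma_i}2^{-k}a_k .
\]
Each $U_i$ is an injective function of the actions in $\Gamma_i$. So $G$ has network $D$ and is interdependent by \ref{I2}. Moreover, $\max W\ge(1-2\eta)|\cC|$, while $W(a)\le\eta N$ whenever $a_{\cO}=0$.

Choose sets $\cO_j\supseteq\Gamma_j$, for $j\in\cJ$, whose union is $\cO$. Form a larger game $G'$ by attaching to each deviant $j$ a group of $q=2N^2$ \emph{phantom} players with actions $\{0,1\}$. Each phantom of $j$ has utility
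\[
\frac{|\{k\in\cO_j:a_k=0\}|}{2N}.
\]
Player $j$ has utility $U_j/2+r_j/(2q)$, where $r_j$ is the number of its phantoms that play $1$. The followers' utilities are unchanged.

All these utilities lie in $[0,1)$. Each phantom has arcs to and from its deviant, and $G'$ is interdependent by \ref{I2}. Switching any $a_k$ with $k\in\cO$ from $1$ to $0$ raises the phantoms' total utility by at least $q/(2N)=N$. It lowers the original players' total by less than $N$. Every welfare maximizer of $G'$ therefore has $a_{\cO}=0$.

In $G$, let each deviant $j$ privately run the followers' algorithm for itself and for its phantoms, using the utilities of $G'$. It can compute these from the actions in $\cO_j$. The resulting play has the same law as the play of the original players when everyone complies in $G'$. By efficiency, $a_{\cO}=0$ with limiting frequency one, so $\overline W\le\eta N$ almost surely. Now take $\eta$ small.

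If $\cO=\cO_0$, choose $\cO_j=\Gamma_j$. Since $U_j$ is injective on these actions, deviant $j$ can recover them from its own utility. Its rule is then completely uncoupled. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{babichenko} Y.~Babichenko, ``Completely uncoupled dynamics and Nash equilibria,'' \emph{Games and Economic Behavior}, vol.~76, no.~1, pp.~1--14, 2012.

\bibitem{pradelski} B.~S.~R. Pradelski and H.~P. Young, ``Learning efficient Nash equilibria in distributed systems,'' \emph{Games and Economic Behavior}, vol.~75, no.~2, pp.~882--897, 2012.

\bibitem{myp} J.~R. Marden, H.~P. Young, and L.~Y. Pao, ``Achieving Pareto optimality through distributed learning,'' \emph{SIAM Journal on Control and Optimization}, vol.~52, no.~5, pp.~2753--2770, 2014.

\bibitem{akbar} A.~S. Akbar, H.~Jaleel, W.~Abbas, and J.~S. Shamma, ``Robustness of learning in games with heterogeneous players,'' \emph{IEEE Transactions on Automatic Control}, vol.~68, no.~3, pp.~1553--1567, 2023.

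\bibitem{shah} V.~Shah and J.~R. Marden, ``On the fragility of efficiency: Uncoupled learning with a deviant,'' arXiv:2610.06548, 2026.

\bibitem{su} L.~Su and N.~Vaidya, ``Byzantine multi-agent optimization: Part I,'' arXiv:1506.04681, 2015.

\bibitem{sundaram} S.~Sundaram and B.~Gharesifard, ``Distributed optimization under adversarial nodes,'' arXiv:1606.08939, 2016.

\bibitem{peng} J.~Peng, W.~Li, and Q.~Ling, ``Byzantine-robust decentralized stochastic optimization over static and time-varying networks,'' arXiv:2005.06276, 2020.

\bibitem{nesterenko} M.~Nesterenko and A.~Arora, ``Tolerance to unbounded Byzantine faults,'' in \emph{IEEE Symposium on Reliable Distributed Systems}, 2002.

\bibitem{christiano} P.~Christiano, ``Provably manipulation-resistant reputation systems,'' arXiv:1411.1127, 2014.

\bibitem{hart} S.~Hart and A.~Mas-Colell, ``A simple adaptive procedure leading to correlated equilibrium,'' \emph{Econometrica}, vol.~68, no.~5, pp.~1127--1150, 2000.

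\bibitem{kleinberg} J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields,'' \emph{Journal of the ACM}, vol.~49, no.~5, pp.~616--639, 2002.

\bibitem{moulton} R.~Moulton and Y.~Jiang, ``Maximally consistent sampling and the Jaccard index of probability distributions,'' arXiv:1809.04052, 2018.

\bibitem{angel} O.~Angel and Y.~Spinka, ``Pairwise optimal coupling of multiple random variables,'' arXiv:1903.00632, 2019.

\bibitem{lamport} L.~Lamport, ``Constructing digital signatures from a one way function,'' SRI International, Tech. Rep. CSL-98, 1979.

\bibitem{douceur} J.~R. Douceur, ``The Sybil attack,'' in \emph{International Workshop on Peer-to-Peer Systems}, 2002.

\end{thebibliography}

\end{document}
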